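\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{\LARGE \bf Offline Stealthy Attacks on Smart Grids with Power-Law Costs:\\ Approximation Schemes and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who forges the timing of flexible energy demands can raise the cost of serving them, even when the operator schedules optimally. Abdallah et al.\ formulated the worst such attack as a maximin problem. They gave an efficient solution for total-energy demands when every demand may be forged, and left open the limited attack and the constant-power model. We study these problems offline, for the slot cost $E^b$ with a fixed rational $b>1$, counting the number of slots in the input size. For total-energy demands, we prove that the optimal limited attack is strongly NP-hard to find and admits a polynomial-time approximation scheme. The previous guarantee, $\beta^b/2$, vanishes with the fraction $\beta$ of demands that may be forged. Both of our results also hold for an attacker who shortens windows, without splitting demands, subject to a z-test on slackness. Both hold as well for the full attack on constant-power demands, where the known algorithm takes exponential time. For limited attacks on constant-power demands, we obtain an approximation scheme if the operator may serve demands at reduced power, and a factor arbitrarily close to $2^{-b}$ otherwise.
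\end{abstract}

\section{Introduction}

Demand response lets consumers report when their energy is needed, so that the operator can move load away from peaks. These reports pass through a metering network, where they can be altered. An attacker who narrows the reported windows causes no missed deadline, so consumers notice nothing. The operator, however, may be forced to create the very peaks that it wanted to avoid.

Abdallah, Zheng, Shroff, El Gamal and El-Fouly~\cite{source} introduced this attack and asked how costly it can be. In their model, intrusion detection limits the attacker to a fraction $\beta$ of the demands, and the operator responds with a cheapest schedule. When $\beta=1$, the operator can be left with no choice at all, and for total-energy demands a dynamic program finds the worst attack. The case that expresses stealth is $\beta<1$. There, the attacker concentrates some demands while the operator spreads the others around them. For this case,~\cite{source} gives lower and upper bounds but no optimal attack, and to our knowledge no approximation factor independent of $\beta$ was known. For constant-power demands, even with $\beta=1$, the authors ask for either an efficient near-optimal attack or a proof of hardness.

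In this paper, we answer these questions for the cost functions used in the performance bounds of~\cite{source}. All our results are offline and assume the cost $E^b$ per slot, with a fixed rational $b>1$. Running times are polynomial in the number of slots. Our contributions are as follows.

\begin{itemize}
\item We give a polynomial-time approximation scheme (PTAS) for the limited attack on total-energy demands, for every budget. It also allows a rate limit for each demand and polynomially bounded forging costs (Theorem~\ref{thm:main}).
\item The count budget of~\cite{source} is a substitute for a z-test on the slackness of demands. For total-energy demands that are not split, we give a PTAS under the test itself, with no violation of its threshold (Theorem~\ref{thm:slack}).
\item For constant-power demands, we give a PTAS for the full attack (Theorem~\ref{thm:cpfull}). For limited attacks against an on/off operator, we obtain a factor arbitrarily close to $2^{-b}$, which improves toward $1$ as individual demands become small relative to the load (Theorem~\ref{thm:cplim}).
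\item We prove that the total-energy attack under either constraint, and the constant-power full attack, are strongly NP-hard (Theorems~\ref{thm:hard} and~\ref{thm:cpfull}). None of the three schemes can be made fully polynomial unless P${}={}$NP.
\end{itemize}

The schemes rest on a structural property of optimal attacks. Among the forged demands that are served at some slot of load at most $\theta$, those whose windows cover any one slot have total power $O(\theta)$. This lets us separate loads of very different magnitudes while paying for each forged demand only once. Within one range of magnitudes, it lets us describe any time interval by a constant number of counts. The exponents of the resulting algorithms are large, and we do not propose them as practical tools.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the problems. Section~\ref{sec:main} develops the main scheme. Sections~\ref{sec:te} and~\ref{sec:cp} treat total-energy and constant-power demands. Section~\ref{sec:obs} discusses consequences for the operator, and Section~\ref{sec:conc} concludes.

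\section{Related Work}\label{sec:related}

The demand model is due to Koutsopoulos and Tassiulas~\cite{KT}. For total-energy demands, the operator's problem is the speed scaling problem of Yao, Demers and Shenker~\cite{YDS}. The attack problem appeared in~\cite{cdc,source}, where the full total-energy attack is solved with the clique partitioning method of Gijswijt, Jost and Queyranne~\cite{GJQ}.

For limited attacks,~\cite{source} sorts the cliques of the full attack by cost per job and spends the budget at the head of this list. This guarantees $\beta^b/2$ times the cost of the full attack, but it can be far from the best limited attack. For example, let $b=2$ and allow one forgery. Take $4q^2$ jobs of unit energy with a common window of $16q^4$ slots, and one job of energy $q$ with a disjoint window of the same length. The greedy rule forges a unit job and forces a cost of at most $3$, whereas forging the large job forces at least $q^2$. The upper bound in~\cite{source} assumes an operator who serves every job on arrival, and comes with no approximation guarantee.

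Other work on demand-side attacks considers grid stability~\cite{Amini,Soltan}, false flexibility reports in vehicle-to-grid systems~\cite{Gun}, and manipulated price forecasts~\cite{KC}. Budgeted adversaries have also been studied for scheduling with start-time dependent costs~\cite{RB} and for project makespan~\cite{Wu}. These models do not cover the maximin problem considered here.

We borrow several standard techniques. The level-set view of convex load balancing goes back to Fujishige~\cite{Fuj}. Deleting a periodic set of levels is the shifting technique~\cite{HM,Baker}. Randomly shifted dissections are due to Arora~\cite{Arora}, and coarse profiles along a line appear in work on unsplittable flow~\cite{BCES}. The rounding in Section~\ref{sec:cplim} follows Shmoys and Tardos~\cite{ST}; see~\cite{AERW} for the corresponding bound on norms. Our first reduction encodes independent sets by a planar quadratic function of binary variables, as Barahona~\cite{Bar} did for spin systems.

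\section{Problem Formulation}\label{sec:model}

\subsection{Demand Model}

There are slots $1,\ldots,T$ and a nonempty set $J$ of $n$ jobs. Job $j$ has a window $I_j=[a_j,d_j]$ of $l_j$ slots, a positive integer power $p_j$, and an integer service time $s_j\in[1,l_j]$. Its service vector $x_j$ must lie in
\[
X_j=\Big\{x\in[0,p_j]^T:\ x_t=0\text{ for }t\notin I_j,\ \sum_t x_t=s_jp_j\Big\}.
\]
We call such demands \emph{rate-limited}. The vertices of $X_j$ are the vectors that give full power to $s_j$ slots of $I_j$. The two models of~\cite{source} are obtained as follows.
\begin{enumerate}
\item \emph{Total-energy demands} are the case $s_j=1$, where $p_j$ is the energy requirement.
\item \emph{Constant-power demands} add the on/off restriction that $x_j$ is a vertex of $X_j$.
\end{enumerate}

The load of slot $t$ is $E_t=\sum_jx_{jt}$. A schedule costs $\sum_tC(E_t)$, where $C(E)=E^b$ and $b>1$ is a fixed rational number. Hidden constants may depend on $b$. For a set $U$ of slots, we write $x_j(U)=\sum_{t\in U}x_{jt}$ and $E(U)=\sum_{t\in U}E_t$. We also write $(u)_+=\max(u,0)$.

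\subsection{Intrusion Detection}

The attacker may narrow a window or split a job into subjobs, provided that every schedule of the forged demands serves the true ones. A forgery therefore confines $x_j$ to a nonempty closed subset of its true feasible set. In particular, the attacker can \emph{pin} a job to any vertex of $X_j$, by reporting $s_j$ subjobs with one-slot windows. We consider two constraints on the attacker.

\emph{Count budget.} Forging job $j$ costs an integer $\kappa_j\ge0$, and the total cost is at most an integer $B\geq 0$. The model of~\cite{source} has $\kappa_j=1$ and $B=\lfloor\beta n\rfloor$. An attack is \emph{full} if the budget allows every job to be forged.

\emph{Slackness budget.} For total-energy demands, the attacker reports one nonempty interval $I'_j\subseteq I_j$ for each job, subject to
\begin{equation}\label{eq:slack}
\sum_j\big(l_j-|I'_j|\big)\le B.
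\end{equation}
The z-statistic proposed in~\cite{source} is an increasing affine function of the total reported slackness $\sum_j(|I'_j|-1)$. Hence, if the true demands pass that test, the reports that pass it are exactly those satisfying~\eqref{eq:slack} for a suitable integer $B\le nT$.

\subsection{Optimization at the Operator and the Attacker}

For an attack $A$ on rate-limited demands, let $V(A)$ be the least cost of a schedule that respects the forged demands. The attacker's problem is
\[
\OPT=\max\{V(A): A\text{ is within the budget}\}.
\]
For $s_j=\kappa_j=1$ and a count budget, this is Problem (PmaxminE) of~\cite{source}. With the on/off restriction we write $V_{01}$ and $\OPT_{01}$, which gives Problem (PmaxminS). Let $C_{\min}$ be the value of $V$ when there is no attack.

``Polynomial time'' means polynomial in $n$, $T$, $B$ and the bit length of the data. Note that a schedule is itself an $n\times T$ matrix.

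\begin{lem}\label{lem:pin}
Let $A$ be an attack, and let $S$ contain all the jobs that it forges. Some attack that pins the jobs of $S$ and leaves the others unchanged forces at least the cost of $A$. This holds with or without the on/off restriction.
\end{lem}
\begin{IEEEproof}
Fix each $x_j$, $j\in S$, at a value that $A$ permits. This cannot lower the operator's minimum, and it settles the on/off case. In the rate-limited case, the minimum over the other jobs is a convex function of $(x_j)_{j\in S}$. It is therefore maximized at a vertex of $\prod_{j\in S}X_j$.
\end{IEEEproof}

\section{Rate-Limited Demands: Scheduling and Attack Strategies}\label{sec:main}

In this section, we consider rate-limited demands under a count budget. We first describe optimal solutions, then divide the problem by load level, and finally solve each part by dynamic programming.

For the analysis, fix an optimal attack that pins a set $S^*$ of jobs and changes no others. Let $x$ be an optimal response and $E$ its load. Define
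\[
y_j=\min\{E_t:x_{jt}>0\}.
\]

\subsection{Scheduling at the Operator}

If a set $U$ contains $N$ slots of $I_j$, then the least and the greatest energy that job $j$ can place in $U$ are
\[
g_j^-(N)=p_j\,(N-l_j+s_j)_+,\qquad g_j^+(N)=p_j\min(N,s_j).
\]
Both functions are nondecreasing and $p_j$-Lipschitz, and $g^-_j\le g^+_j$ on $[0,l_j]$.

\begin{lem}\label{lem:op}
Let $j\notin S^*$ and $U=\{t:E_t>\theta\}$. Then $x_j$ minimizes $\sum_tC'(E_t)x'_t$ over $x'\in X_j$. If $x_j(U)>0$, then $x_{jt}=p_j$ for all $t\in I_j\setminus U$. Consequently, $x_j(U)=g^-_j(|U\cap I_j|)$.
\end{lem}
\begin{IEEEproof}
The first claim is the first-order optimality condition. If the second failed, moving energy from $U$ to $I_j\setminus U$ would decrease this linear function, since $C'$ is strictly increasing. Thus either $x_j(U)=0$ or all slots of $I_j\setminus U$ are used at full power. In both cases, $x_j(U)$ is as small as possible.
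\end{IEEEproof}

\subsection{Structure of an Optimal Attack}

The total power of the jobs whose windows cover a slot can be much larger than any load. The next lemma bounds it for the two kinds of jobs that will matter.

\begin{lem}\label{lem:cong}
Fix $\theta>0$ and a slot $t$, and let $U=\{t':E_{t'}>\theta\}$. Among the jobs with $t\in I_j$:
\begin{enumerate}
\item[(a)] those with $j\notin S^*$, $x_j(U)>0$ and $I_j\not\subseteq U$ have total power at most $2\theta$;
\item[(b)] those with $j\in S^*$ and $y_j\le\theta$ have total power at most $8\theta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Every window in question contains $t$ and a slot outside $U$. It therefore contains the nearest slot outside $U$ at or before $t$, or the nearest one at or after $t$. So it suffices to prove the bounds $\theta$ and $4\theta$ for the jobs whose windows contain a fixed slot $\tau$ with $E_\tau\le\theta$.

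In (a), all these jobs run at full power at $\tau$ by Lemma~\ref{lem:op}. Their total power is thus at most $\theta$.

In (b), the jobs served at $\tau$ have total power at most $\theta$. Suppose that the others have total power $P>3\theta$. For each of them, move one pinned slot of load $y_j$ to $\tau$. This uses no extra budget. Let $E'$ be the load of an optimal response to the new attack, and put $\lambda_u=C'(E_u)$ for each slot $u$. By Lemma~\ref{lem:op}, no unforged job can decrease its $\lambda$-weighted service. Hence
\[
\sum_u\lambda_u(E'_u-E_u)\ge P\big(\lambda_\tau-C'(\theta)\big).
\]
The remainders $C(E'_u)-C(E_u)-\lambda_u(E'_u-E_u)$ are nonnegative. Since $E'_\tau\ge P>E_\tau$, the remainder at $\tau$ is at least
\[
C(P)-C(E_\tau)-\lambda_\tau(P-E_\tau)=P^b-\lambda_\tau P+(b-1)E_\tau^b.
\]
The cost thus rises by at least $P(P^{b-1}-b\theta^{b-1})$. This is positive because $3^{b-1}>b$, contradicting the optimality of the attack.
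\end{IEEEproof}

\subsection{Separating the Load Levels}

Let $1/\epsilon\ge2$ be an integer and let $\rho=1+\epsilon$. Define the \emph{levels} $k=0,1,\ldots$ by the thresholds $\theta_k=(\epsilon/T)\rho^k$, ending with the first threshold that is at least $\sum_jp_j$. There are polynomially many levels. Put $\theta_{-1}=0$, and choose a rational $w_k$ between $\rho^{-1}$ and $1$ times $C'(\theta_k)-C'(\theta_{k-1})$. Then
\begin{equation}\label{eq:slope}
\sum_{k:\,\theta_k\le u}w_k\le C'(u)\qquad(u\ge0).
\end{equation}
The left side is at least $\rho^{-b}C'(u)$ for $\theta_0\le u\le\sum_jp_j$. Integrating gives
\begin{equation}\label{eq:pl}
\rho^{-b}(u^b-\theta_0^b)\le\sum_kw_k(u-\theta_k)_+\le u^b\qquad\Big(0\le u\le\sum_jp_j\Big).
\end{equation}

Let $U^*_k=\{t:E_t>\theta_k\}$. The total energy is at least $1$, so $\OPT\ge T^{1-b}$ and $T\theta_0^b\le\epsilon\,\OPT$. From~\eqref{eq:pl} and~\eqref{eq:slope} we obtain
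\begin{align}
\sum_kw_k\big(E(U_k^*)-\theta_k|U_k^*|\big)&\ge\big(1-(b+1)\epsilon\big)\OPT,\label{eq:start}\\
R:=\sum_kw_kE(U^*_k)&\le\sum_tE_tC'(E_t)=b\,\OPT.\label{eq:R}
\end{align}

Let $G$ be the least integer with $\rho^{-G}\le\epsilon$ and $\rho^{-G(b-1)}\le\epsilon$, and put $K=2G/\epsilon$. Given an \emph{offset} $o\in\{0,\ldots,1/\epsilon-1\}$, delete every level $k$ with $\lfloor k/(2G)\rfloor\equiv o\pmod{1/\epsilon}$. The maximal runs of remaining levels are the \emph{bands} $\K_1,\K_2,\ldots$, in increasing order. Let $\alpha_h$ and $\omega_h$ be the smallest and largest thresholds in band $h$. Then
\begin{equation}\label{eq:bands}
|\K_h|\le K,\qquad \omega_h\le\rho^K\alpha_h,\qquad \alpha_{h+1}\ge\rho^{2G}\omega_h .
\end{equation}

A \emph{plan} for band $h$ consists of a set $S_h$ of jobs and sets of slots $U_k$, $k\in\K_h$, that shrink as $k$ increases. Let $U^h$ be the largest of these sets. The \emph{penalty} of the plan is
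\[
\Pi_h=\sum_{k\in\K_h}w_k\theta_k|U_k|+|U^h|\sum_{h'<h}\ \sum_{k\in\K_{h'}}w_k\theta_k ,
\]
and its \emph{value} is
\[
\Psi_h=\sum_{k\in\K_h}w_k\Big(\sum_{j\in S_h}g_j^+(|U_k\cap I_j|)+\sum_{j\notin S_h}g_j^-(|U_k\cap I_j|)\Big)-\Pi_h .
\]
The second term of the penalty allows plans for different bands to be chosen independently.

\begin{lem}\label{lem:sound}
Given one plan for each band, we can compute an attack $A$ that pins only the jobs in $\bigcup_hS_h$ and has $V(A)\ge\sum_h\Psi_h$.
\end{lem}
\begin{IEEEproof}
For $k\in\K_h$, put $U'_k=U_k\cup\bigcup_{h'>h}U^{h'}$. These sets are nested across all remaining levels, and $\sum_kw_k\theta_k|U'_k|\le\sum_h\Pi_h$. By~\eqref{eq:pl}, every schedule $x'$, with load $E'$, satisfies
\begin{equation}\label{eq:cert}
\sum_tC(E'_t)\ge\sum_h\sum_{k\in\K_h}w_k\sum_{t\in U'_k}(E'_t-\theta_k)
\ge\sum_h\Big(\sum_{k\in\K_h}w_k\sum_jx'_j(U'_k)-\Pi_h\Big).
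\end{equation}
Pin each $j\in\bigcup_hS_h$ to the $s_j$ slots of $I_j$ that lie in the most sets $U'_k$. By nesting, $x'_j(U'_k)=g^+_j(|U'_k\cap I_j|)$ for all $k$ at once. Every job satisfies $x'_j(U'_k)\ge g_j^-(|U'_k\cap I_j|)$. Since $U_k\subseteq U'_k$, the claim follows from~\eqref{eq:cert}.
\end{IEEEproof}

We next show that each forged job needs to be paid for in only one band. Let $U^{*h}$ and $\Pi_h^*$ be the largest set and the penalty that correspond to the sets $U_k^*$, $k\in\K_h$.

\begin{lem}\label{lem:sep}
There are an offset and pairwise disjoint sets $S_h\subseteq S^*$, with $y_j\le\rho^G\omega_h$ for all $j\in S_h$, such that the numbers
\[
\Psi_h^*=\sum_{k\in\K_h}w_k\sum_{j\in S_h\cup(J\setminus S^*)}x_j(U_k^*)-\Pi_h^*
\]
satisfy $\sum_h\Psi^*_h\ge(1-13b\epsilon)\OPT$.
\end{lem}
\begin{IEEEproof}
Each level is deleted by exactly one offset. Choose an offset whose deleted levels contribute at most $\epsilon R$ to $R$, and hence at most $\epsilon R$ to the left side of~\eqref{eq:start}. Assign $j\in S^*$ to $S_h$ for the lowest $h$ with $y_j\le\rho^G\omega_h$. If there is none, leave $j$ unassigned and regard all bands as lower than its own. Three further losses separate~\eqref{eq:start} from $\sum_h\Psi_h^*$.

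\emph{Contributions to lower bands.} If level $k$ lies in a band lower than that of $j\in S^*$, then $\theta_k<\rho^{-G}y_j$. By~\eqref{eq:slope}, such levels have total weight at most $\epsilon C'(y_j)$. The loss is at most
\[
\epsilon\sum_js_jp_jC'(y_j)\le\epsilon\sum_tE_tC'(E_t)=\epsilon b\,\OPT.
\]

\emph{Contributions to higher bands.} If level $k$ lies in a band higher than that of $j\in S^*$, then $y_j\le\epsilon\theta_k$ by~\eqref{eq:bands}. By Lemma~\ref{lem:cong}(b), such jobs supply at most $8\epsilon\theta_k\le8\epsilon E_t$ to each slot $t\in U_k^*$. The loss is at most $8\epsilon R$.

\emph{The second term of the penalty.} If band $h$ lies above level $k$, then $|U^{*h}|\le E(U_k^*)/\alpha_h$. By~\eqref{eq:bands}, the sum of $\theta_k/\alpha_h$ over these bands is at most $\sum_{i\ge1}\epsilon^{2i}\le\epsilon$. The loss is at most $\epsilon R$.

Using~\eqref{eq:R}, the total deficit is at most $(12b+1)\epsilon\,\OPT$.
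\end{IEEEproof}

\subsection{A Dynamic Program for One Band}\label{sec:dp}

Fix a band $h$ and an integer $m$. A \emph{sketch} of an interval $Q$ is a partition of $Q$ into at most $m$ intervals, called \emph{pieces}, with a count $N_k(P)\in\{0,\ldots,|P|\}$ for each piece $P$ and each $k\in\K_h$.

A \emph{sketch tree} is a binary tree of intervals in which the root is $[1,T]$, the children of a node partition it, and the leaves are single slots. Each node carries a sketch, subject to two rules.
\begin{itemize}
\item At a leaf $\{t\}$, the counts are nonincreasing in $k$. We put $t\in U_k$ exactly when $N_k(\{t\})=1$.
\item At an inner node, the pieces of the two children together form the \emph{joined sketch}. The node's own sketch is obtained from it by merging consecutive pieces and adding their counts.
\end{itemize}
Thus the sets $U_k$ are nested, and $N_k(P)=|U_k\cap P|$ for every piece. The joined sketch of a leaf is its own sketch.

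Let $Q_j$ be the smallest node containing $I_j$. For $I\subseteq I_j$, define
\[
\widehat N_{jk}(I)=\sum_P\big(N_k(P)-|P\setminus I|\big)_+ ,
\]
where $P$ ranges over the joined sketch at $Q_j$. The term of $P$ is at most $|U_k\cap I\cap P|$. Equality holds if $P\subseteq I$, if $P\cap I=\emptyset$, or if $P\subseteq U_k$.

Each job has two \emph{options}. Leaving it costs $0$ and earns the credit $\sum_{k\in\K_h}w_kg^-_j(\widehat N_{jk}(I_j))$. Pinning it costs $\kappa_j$ and earns the same expression with $g_j^+$. The \emph{score} of a sketch tree with chosen options is the total credit minus $\Pi_h$. Since $\widehat N_{jk}$ never overestimates a count, the score is at most the value of the corresponding plan.

\begin{lem}\label{lem:dp}
For each $c\in\{0,\ldots,B\}$, a sketch tree and options with total cost at most $c$ and maximum score can be found in $(T+1)^{O(mK)}$ times polynomial time.
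\end{lem}
\begin{IEEEproof}
There are $(T+1)^{O(mK)}$ sketches. For a sketch of an interval $Q$ and a budget $c$, store the best score of a subtree with this sketch at its root. Here we count only the jobs with $I_j\subseteq Q$ and the penalty of the slots in $Q$. The penalty is a sum over slots, so it is charged at the leaves.

Fill the table in order of increasing $|Q|$. At an inner node, try all pairs of child sketches that can be merged into the given sketch. Try all divisions of $c$ among the two children and the jobs whose windows lie in $Q$ and meet both children. The credits of these jobs depend only on the joined sketch, so their best options are found by the usual knapsack recursion over the budget. At a leaf, the same recursion handles the jobs whose window is that slot.
\end{IEEEproof}

It remains to show that a constant number of pieces suffices. Let $L$ be the least power of two with $L\ge\rho^{G+bK}/\epsilon$.

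\begin{lem}\label{lem:complete}
Take the offset and the sets $S_h$ of Lemma~\ref{lem:sep}, and let $m=8K+2L^2+1$. For each band $h$, some sketch tree that pins exactly $S_h$ has score at least
\[
\Psi_h^*-50b\epsilon\,\alpha_h^b\,|U^{*h}|.
\]
If all $s_j=1$, then $m=8K+1$ suffices for a score of at least $\Psi^*_h$.
\end{lem}
\begin{IEEEproof}
Use the sets $U_k=U_k^*$, and write $U=U^{*h}$ and $n_j=|U\cap I_j|$.

\emph{The tree.} Let $Z>T$ be a power of two. Draw $\zeta$ uniformly from $\{0,\ldots,Z-1\}$, and put $\rk(t)=\zeta+|U\cap[1,t]|$. An \emph{$i$-block} is a maximal interval on which $\lfloor\rk(t)/2^i\rfloor$ is constant. It contains at most $2^i$ slots of $U$. Each $(i+1)$-block is a union of at most two $i$-blocks, and $[1,T]$ is a block. Take the distinct blocks as nodes, and subdivide the $0$-blocks arbitrarily to obtain a binary tree.

For a node $Q$, let $i(Q)$ be the least $i\geq 0$ such that $Q$ lies in an $i$-block. We have $i(Q_j)>i$ only if a multiple of $2^i$ lies in $(\rk(a_j),\rk(d_j)]$. This has probability at most $n_j/2^i$. For $n_j\ge1$, taking the least $i$ with $2^i\ge Ln_j$ gives
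\begin{equation}\label{eq:cut}
\Pr\big[\,2^{i(Q_j)}<2Ln_j\,\big]\ge1-1/L .
\end{equation}

\emph{The sketches.} In each node $Q$, mark the following slots:
\begin{itemize}
\item[(M1)] for each $k\in\K_h$, the first and last slots of $Q\cap U_k$ and of $Q\setminus U_k$, when they exist;
\item[(M2)] the slots $t\in Q\cap U$ for which $\rk(t)$ is divisible by $\max(1,2^{i(Q)}/L^2)$.
\end{itemize}
The pieces are the individual marked slots and the maximal unmarked intervals. There are at most $4K+L^2$ marks, and hence at most $m$ pieces. A slot marked in a node is also marked in the child that contains it, since $i(\cdot)$ does not increase down the tree. So this is a valid sketch tree.

\emph{The counts.} If $Q_j$ is a leaf, all counts for $j$ are exact. Otherwise, $I_j$ is a suffix of the left child of $Q_j$ followed by a prefix of the right child. The marks (M1) then give two facts.
\begin{itemize}
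\item[(F1)] If $I_j\subseteq U_k$, then every piece meeting $I_j$ lies in $U_k$, so $\widehat N_{jk}(I_j)=l_j$.
\item[(F2)] If $I_j$ meets $U_k$, then $I_j\cap U_k$ contains a one-slot piece, so $\widehat N_{jk}(I_j)\ge1$.
\end{itemize}
When $s_j=1$, these facts make both credits exact. With Lemma~\ref{lem:op}, this proves the last claim of the lemma, and the marks (M2) are not needed for it.

In general, the error $e_{jk}=|U_k\cap I_j|-\widehat N_{jk}(I_j)$ is at most $n_j$. It comes only from the at most two pieces that lie partly inside and partly outside $I_j$. These pieces are unmarked, so by (M2) each contains at most $2^{i(Q_j)}/L^2$ slots of $U$. On the event in~\eqref{eq:cut}, we thus have $e_{jk}\le4n_j/L$. It follows that $\mathbb E[e_{jk}]\le5n_j/L$.

\emph{The score.} Fix a level $k$, and compare the credit of each job with its term in $\Psi_h^*$. Jobs of $S^*\setminus S_h$ have no such term and earn nonnegative credit. A job outside $S^*$ loses nothing if $x_j(U_k)=0$, or, by (F1), if $I_j\subseteq U_k$.

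Let $J_k$ consist of all the other jobs. A job in $J_k$ loses at most $w_kp_je_{jk}$. This follows from Lemma~\ref{lem:op} if $j\notin S^*$, and from $x_j(U_k)\le g_j^+(|U_k\cap I_j|)$ if $j\in S_h$. By Lemma~\ref{lem:cong},
\[
\sum_{j\in J_k}p_jn_j=\sum_{t\in U}\ \sum_{j\in J_k:\,t\in I_j}p_j\le(2\theta_k+8\rho^G\omega_h)|U|\le10\rho^G\omega_h|U| .
\]
Also, $\sum_{k\in\K_h}w_k\le b\omega_h^{b-1}$ by~\eqref{eq:slope}. The expected total loss is therefore at most
\[
50b\rho^G\omega_h^b|U|/L\le50b\epsilon\,\alpha_h^b|U|.
\]
Some value of $\zeta$ achieves this bound.
\end{IEEEproof}

\subsection{Limited Attacks and Performance Bounds}

Algorithm~\ref{alg:main} combines the bands. It is deterministic: the random shift was used only to show that a good sketch tree exists.

\begin{algorithm}[h]
\caption{Near-Optimal Offline Limited Attack}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each offset $o$}
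\STATE For each band $h$ and each $c\le B$, compute the best score $F_h(c)$ by Lemma~\ref{lem:dp};
\STATE By a knapsack recursion, maximize $\sum_hF_h(c_h)$ subject to $\sum_hc_h\le B$;
\ENDFOR
\STATE Let $W$ be the largest total found;
\STATE Return $W$ and the attack $A$ that Lemma~\ref{lem:sound} builds from the corresponding plans.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Fix a rational $b>1$ and $\delta\in(0,1)$. For rate-limited demands with cost $E^b$ and a count budget, a feasible attack $A$ and a number $W$ satisfying
\[
(1-\delta)\OPT\le W\le V(A)\le\OPT
\]
can be computed in time polynomial in $n$, $T$, $B$ and the bit length of the data. In particular, Problem (PmaxminE) has a PTAS for these costs. For total-energy demands, the exponent of the running time is polynomial in $1/\delta$.
\end{thm}
\begin{IEEEproof}
The pinned jobs have total cost at most $\sum_hc_h\le B$. Lemma~\ref{lem:sound} gives $W\le V(A)$.

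The sets $S_h$ of Lemma~\ref{lem:sep} are disjoint subsets of $S^*$, so the trees of Lemma~\ref{lem:complete} together respect the budget. Since $\alpha_{h+1}\ge2\alpha_h$,
\[
\sum_h\alpha_h^b|U^{*h}|=\sum_t\ \sum_{h:\,\alpha_h<E_t}\alpha_h^b\le2\sum_tE_t^b=2\,\OPT .
\]
Lemmas~\ref{lem:sep} and~\ref{lem:complete} now give $W\ge(1-113b\epsilon)\OPT$. Take $1/\epsilon=\lceil113b/\delta\rceil$.

The numbers $K$ and $m$ depend only on $b$ and $\epsilon$, so the running time is polynomial by Lemma~\ref{lem:dp}. For total-energy demands, $m=O(K)$ and $K=O(\epsilon^{-2}\log(1/\epsilon))$.
\end{IEEEproof}

\section{Total-Energy Demands: Attack Strategies and Hardness}\label{sec:te}

We now consider total-energy demands. We first adapt the scheme to the slackness budget, and then show that exact solutions are hard to find under either budget.

\subsection{Attacks under the Slackness Test}

Under~\eqref{eq:slack}, pinning a job can cost much more than shortening its window slightly. We must therefore consider all subintervals of a window.

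\begin{thm}\label{thm:slack}
Fix a rational $b>1$ and $\delta\in(0,1)$. For total-energy demands with cost $E^b$ and the slackness budget~\eqref{eq:slack}, a feasible attack $A$ and a number $W$ with $(1-\delta)\OPT\le W\le V(A)$ can be computed in time polynomial in $n$, $T$ and the bit length of the data. The exponent is polynomial in $1/\delta$.
\end{thm}
\begin{IEEEproof}
Run Algorithm~\ref{alg:main} with one option for each nonempty interval $I'\subseteq I_j$. This option costs $l_j-|I'|$. We call $I'$ \emph{certified} at level $k$ if $\widehat N_{jk}(I')=|I'|$. This implies that $I'\subseteq U_k$, and that $I'$ is certified at all lower levels of the band. The option earns $w_kp_j$ for each level at which it is certified. Lemma~\ref{lem:dp} still applies, since there are at most $T^2$ options per job.

\emph{The attack.} Report for each job the interval chosen in the highest band where it earns positive credit, or $I_j$ if there is no such band. This respects the budget. In the notation of Lemma~\ref{lem:sound}, the reported interval lies in $U'_k$ at every level $k$ where the job earns credit. Hence~\eqref{eq:cert} gives $V(A)\ge W$.

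\emph{The optimum.} Fix an optimal attack, with windows $I_j^*$, and an optimal response $x$. Let $S^*$ be the set of jobs with $I_j^*\ne I_j$. By first-order optimality, job $j$ is served only at slots of minimum load in $I^*_j$, and that load is $y_j$. Thus $x_j(U_k^*)=p_j$ if $I_j^*\subseteq U_k^*$, and $x_j(U_k^*)=0$ otherwise.

Lemma~\ref{lem:sep} remains valid. Its only use of Lemma~\ref{lem:cong} concerned contributions to higher bands, and these are now zero. Put $R_j=\sum_kw_kx_j(U^*_k)$, so that $\sum_jR_j=R$. Call the $1/\epsilon$ jobs of $S^*$ with the largest $R_j$ \emph{exceptional}, or all of $S^*$ if it has fewer jobs. Every other job of $S^*$ has $R_j\le\epsilon R$. Call it \emph{long} if $|I^*_j|>\epsilon l_j$, and \emph{short} otherwise.

\emph{The sketches.} For each band, use the tree of Lemma~\ref{lem:complete}. Inequality~\eqref{eq:cut} holds for every $L\ge1$, and we now take $L=2/\epsilon$. In a node $Q$, use the marks (M1) together with:
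\begin{itemize}
\item[(M3)] those endpoints of the windows $I_j^*$ of exceptional jobs that lie in $Q$;
\item[(M4)] for each $k\in\K_h$, those endpoints of maximal intervals of $U^*_k$ of length at least $2^{i(Q)}/L^2$ that lie in $Q$.
\end{itemize}
In (M4), maximality refers to the whole horizon. For each $k$, at most $L^2$ of these intervals lie inside $Q$, and at most two others meet it. So $m=O(K/\epsilon^2)$ pieces suffice. As before, every mark is inherited by the child that contains it.

\emph{The options.} In band $h$, jobs outside $S_h$ keep their windows. By (F1), each job outside $S^*$ earns its full term in $\Psi_h^*$. A job of $S_h$ whose term is zero also keeps its window. For any other $j\in S_h$, let $k$ be the highest level of the band with $I_j^*\subseteq U_k^*$. Any interval certified at $k$ earns the full term of $j$. We may instead \emph{abandon} $j$, by keeping its window, and lose at most $R_j$.

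If $j$ is exceptional, then $I_j^*$ is a union of pieces by (M3). It is therefore certified, and we choose it.

If $j$ is long and the event in~\eqref{eq:cut} holds, then $2^{i(Q_j)}/L^2<\epsilon l_j<|I_j^*|$. The maximal interval of $U_k^*$ that contains $I_j^*$ then has its endpoints marked in any child of $Q_j$ that contains them. Every piece meeting $I_j^*$ thus lies in $U^*_k$, so $I_j^*$ is certified, and we choose it. If the event fails, we abandon $j$. The expected loss over all bands is at most $R/L\le\epsilon R$, and we fix shifts that achieve this bound.

If $j$ is short, (F2) supplies a certified single slot, at cost $l_j-1$. The optimal attack paid at least $(1-\epsilon)(l_j-1)$ for this job. To restore the budget, sort these short jobs, over all bands, by increasing $R_j/(l_j-1)$. Abandon the shortest initial segment that accounts for at least an $\epsilon$ fraction of their new total cost. The others then cost no more than the optimal attack paid for short jobs. By the ordering, the abandoned jobs other than the last have total $R_j$ at most $\epsilon R$. The last has $R_j\le\epsilon R$.

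The chosen options respect the budget. Hence $W\ge\sum_h\Psi_h^*-3\epsilon R\ge(1-16b\epsilon)\OPT$. Take $1/\epsilon=\lceil16b/\delta\rceil$.
\end{IEEEproof}

\subsection{Hardness of Limited Attacks}

Our reductions use large jobs to encode binary choices and small jobs to reward combinations of these choices. We state the common step for general service times, so that it also applies in Section~\ref{sec:cp}.

A \emph{skeleton} is a set of jobs. A \emph{state} is a way of pinning all of them, and we denote its load vector by $H$. A state is \emph{extremal} if it maximizes $\sum_tH_t^b$. Let $\Gamma$ be this maximum.

A \emph{probe} has a window $I$, a service time $s$, a weight $\gamma\ge0$ and a sign. A positive probe \emph{reads} the sum of the $s$ largest numbers $H_t^{b-1}$, $t\in I$. A negative probe reads the sum of the $s$ smallest. Let $\Phi(H)$ be the weighted sum of all readings, and let $\Phi^*$ be its maximum over extremal states. Weights need only be computable to inverse-polynomial accuracy.

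\begin{lem}\label{lem:probe}
Fix $c>0$. Suppose that $T$, the numbers of skeleton jobs and probes, and all powers and weights are at most $N$, where $N\ge2$. Suppose also that every nonextremal state has $\sum_tH_t^b\le\Gamma-c$.

Then, in time $N^{O(1)}$, one can build a rate-limited instance with $\kappa_j=1$ and integer data bounded by $N^{O(1)}$, with the following property: from $\Gamma$ and an estimate of $\OPT$ with a suitable inverse-polynomial relative error, $\Phi^*$ can be recovered to within $1/3$.

The instance uses only the given service times. If there are no negative probes, then $B=n$. If all service times are $1$, the conclusion also holds for a slackness budget.
\end{lem}
\begin{IEEEproof}
We choose integers $M$ and $\Lambda$ below. Multiply the skeleton powers by $\Lambda$. For each probe, choose a positive integer $M'$ within $2$ of $M\gamma$. Replace a positive probe by one job of power $M'$, and a negative probe by $M'$ \emph{unit jobs} of power $1$. These jobs have the window and the service time of the probe. Let $P$ be the total energy of all probe jobs.

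Let $J_1$ consist of the skeleton jobs and the jobs of positive probes. Set $B=|J_1|$ for a count budget, and $B=\sum_{j\in J_1}(l_j-1)$ for a slackness budget. In both cases, $B\le2N^2$, pinning $J_1$ is feasible, and a feasible attack changes at most $B$ jobs. By Lemma~\ref{lem:pin}, every feasible attack is dominated by one, possibly over budget, that pins $J_1$ and at most $B$ unit jobs.

Consider an attack of this form, with state $H$. Every response has load $\Lambda H+f$, where $f\ge0$ and $\sum_tf_t=P$. Its cost is
\[
\Lambda^b\sum_tH_t^b+b\Lambda^{b-1}\Big(\sum_tH_t^{b-1}f_t+r\Big),
\qquad 0\le r\le\sum_tf_t\big((H_t+P/\Lambda)^{b-1}-H_t^{b-1}\big).
\]
Since $H_t\le N^2$, we have $r\le N^{O(1)}P\,(P/\Lambda)^{\min(1,b-1)}$ whenever $\Lambda\ge P$.

The minimum of $\sum_tH_t^{b-1}f_t$ over responses is at most $M\Phi(H)+\Delta$. Here $\Delta=N^{O(1)}$ accounts for the rounded weights and the pinned unit jobs, and does not depend on $M$. The minimum is at least $M\Phi(H)-\Delta$ if the positive probes are pinned to their highest slots and no unit job is pinned.

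Choose $M=\lceil10(\Delta+1)\rceil$. Then choose $\Lambda=N^{O(1)}$ so that $r\le1$ and $c\Lambda>b(PN^{2(b-1)}+1)$. Nonextremal states now cost less than $\Lambda^b\Gamma$, and therefore
\[
\big|\OPT-\Lambda^b\Gamma-b\Lambda^{b-1}M\Phi^*\big|\le b\Lambda^{b-1}M/10 .
\]
Since $\OPT\le N^{O(1)}$, the lemma follows.
\end{IEEEproof}

The cost of a given attack can be evaluated to inverse-polynomial accuracy by convex programming. So if $\Gamma$ is known and $\Phi^*$ encodes an NP-hard integer optimum, Lemma~\ref{lem:probe} yields strong NP-hardness and excludes a fully polynomial-time approximation scheme (FPTAS) unless P${}={}$NP.

We use two published results. First, maximum independent set is NP-hard on planar graphs of maximum degree three~\cite{GJ}. Second, a planar graph of maximum degree at most four has a two-page book embedding, which can be found in polynomial time~\cite{BGR}. This is an ordering of the vertices and a partition of the edges into pages $\mathcal E_1,\mathcal E_2$, such that no page contains edges $uv$ and $u'v'$ with $u<u'<v<v'$. In our reduction, the operator's choices evaluate the edges of one page, and the attacker's choices evaluate those of the other.

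\begin{thm}\label{thm:hard}
For every fixed rational $b>1$, the optimal attack on total-energy demands with cost $E^b$ is strongly NP-hard to find, and has no FPTAS unless P${}={}$NP. This holds both for a count budget with $\kappa_j=1$ and for a slackness budget.
\end{thm}
\begin{IEEEproof}
All service times in this proof are $1$. Take a planar graph of maximum degree three, with $q$ edges, and a two-page book embedding of it. Let $D_i(v)$ be the number of edges in $\mathcal E_i$ that have $v$ strictly between their endpoints. If $uv\in\mathcal E_i$ and $u<z<v$, then
\begin{equation}\label{eq:depth}
D_i(z)>\max\big(D_i(u),D_i(v)\big).
\end{equation}
Indeed, every edge of that page passing over $u$ or $v$ also passes over $z$, and so does $uv$.

\emph{The skeleton.} A \emph{switch} $g$ occupies two adjacent slots and has parameters $\lo_g<\hi_g$. Each slot has a one-slot job of energy $\lo_g$, and one more job, of energy $\hi_g-\lo_g$, may use either slot. Write $\chi_g=1$ for the loads $(\hi_g,\lo_g)$, and $\chi_g=0$ for $(\lo_g,\hi_g)$. The two costs are equal, so every state of a sequence of switches is extremal.

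For each vertex $v$, in order, place two consecutive switches $v$ and $\bar v$, with
\[
\lo_v=1+D_1(v),\qquad \lo_{\bar v}=q+2,\qquad \hi_v=\hi_{\bar v}=2q+3-D_2(v).
\]
Every value $\hi$ exceeds every value $\lo$.

\emph{The probes.} A probe \emph{from $g$ to} a later switch $g'$ has the window from the right slot of $g$ to the left slot of $g'$. A switch strictly between them shows both of its loads in either state. The reading is therefore a function $\phi(\chi_g,\chi_{g'})$ of two bits only. It equals an affine function plus $\chi_g\chi_{g'}$ times the coefficient
\[
\phi(0,0)+\phi(1,1)-\phi(0,1)-\phi(1,0).
\]

Consider a positive probe. Let $\mu$ be the largest value $\hi$ strictly between the two switches, or $0$ if there is none, and suppose that $\mu<\min(\hi_g,\hi_{g'})$. The largest loads in the four cases above are $\hi_g$, $\hi_{g'}$, $\max(\hi_g,\hi_{g'})$ and $\max(\lo_g,\lo_{g'},\mu)$. The coefficient is thus
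\begin{equation}\label{eq:pos}
\min(\hi_g,\hi_{g'})^{b-1}-\max(\lo_g,\lo_{g'},\mu)^{b-1}>0 .
\end{equation}

Consider a negative probe. Let $\mu$ be the smallest value $\lo$ strictly between the switches, or $\infty$ if there is none, and suppose that $\mu>\max(\lo_g,\lo_{g'})$. The smallest loads in the four cases are $\lo_{g'}$, $\lo_g$, $\min(\hi_g,\hi_{g'},\mu)$ and $\min(\lo_g,\lo_{g'})$. The coefficient is thus
\begin{equation}\label{eq:neg}
\max(\lo_g,\lo_{g'})^{b-1}-\min(\hi_g,\hi_{g'},\mu)^{b-1}<0 .
\end{equation}

Write every edge as $uv$ with $u<v$. We use:
\begin{itemize}
\item a negative probe from $u$ to $v$ for each $uv\in\mathcal E_1$;
\item a positive probe from $\bar u$ to $v$ for each $uv\in\mathcal E_2$;
\item a negative probe from $v$ to $\bar v$ for each vertex $v$.
\end{itemize}
The conditions on $\mu$ hold by~\eqref{eq:depth} and the choice of $\lo_{\bar v}$. In addition, one-slot probes on the left or right slot of a switch $g$ add any desired multiple of $\chi_g$, up to a constant.

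The coefficients in~\eqref{eq:pos} and~\eqref{eq:neg}, and those of one-slot probes, are differences of $(b-1)$th powers of distinct integers in $[1,2q+3]$. Their absolute values are at least inverse polynomial. Hence polynomially bounded weights make $\Phi$ equal to a known constant plus
\[
\sum_v\chi_v-\sum_{uv\in\mathcal E_1}\chi_u\chi_v-\sum_{uv\in\mathcal E_2}(1-\chi_{\bar u})\chi_v-3\sum_v\chi_v\chi_{\bar v}.
\]

\emph{The optimum.} Since degrees are at most three, setting $\chi_{\bar v}=1-\chi_v$ never decreases this expression. It then equals the size of $Y=\{v:\chi_v=1\}$ minus the number of edges inside $Y$. Deleting one endpoint of each such edge shows that the maximum is the independence number. Lemma~\ref{lem:probe} completes the proof.
\end{IEEEproof}

\section{Constant-Power Demands: Attack Strategies and Hardness}\label{sec:cp}

We now impose the on/off restriction and use a count budget.

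\subsection{Full Attacks}

The following theorem answers both parts of the question in~\cite{source} about full attacks in this model.

\begin{thm}\label{thm:cpfull}
For every fixed rational $b>1$, the optimal full attack on constant-power demands with cost $E^b$ has a PTAS, with running time polynomial in $n$, $T$ and the bit length of the data. The problem is strongly NP-hard and has no FPTAS unless P${}={}$NP.
\end{thm}
\begin{IEEEproof}
Take $\kappa_j=1$ and $B=n$. By Lemma~\ref{lem:pin}, an optimal full attack may pin every job, so $\OPT_{01}=\OPT$. Moreover, $V_{01}(A)\ge V(A)$ for the attack $A$ of Theorem~\ref{thm:main}. This gives the PTAS.

For hardness, we reduce from minimum vertex cover~\cite{GJ}. The skeleton consists of one gadget for each edge, followed by one gadget for each vertex. All skeleton jobs have service time $1$.

\emph{Vertex gadgets.} The gadget of $v$ has two slots and one job of power $2$. Write $\chi_v=1$ for the loads $(2,0)$ and $\chi_v=0$ for $(0,2)$.

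\emph{Edge gadgets.} The gadget of $e$ has three slots, numbered $1,2,3$, and three jobs of power $1$, with windows $\{1\}$, $\{1,2\}$ and $\{2,3\}$. Let $\pi_e=1$ if the second job uses slot $1$, and let $\pi'_e=1$ if the third job uses slot $2$. The loads are:
\[
\begin{array}{c|cccc}
(\pi_e,\pi'_e)&(1,0)&(0,1)&(1,1)&(0,0)\\\hline
\text{loads}&(2,0,1)&(1,2,0)&(2,1,0)&(1,1,1)
\end{array}
\]
A state is extremal exactly when $\pi_e+\pi'_e\ge1$ for every edge. Every other state loses at least $2^b-2>0$. In an extremal state, each gadget has exactly one slot of load $2$. Each edge gadget has two nonzero slots, and each vertex gadget has one.

\emph{The probes.} All probes are positive. Put $\sigma=2^{b-1}-1>0$. If a window has $N_1$ nonzero slots and $N_2$ slots of load $2$, then a probe with service time $s$ reads
\[
\min(s,N_1)+\sigma\min(s,N_2).
\]
For each edge $e=uv$ we use two probes, and evaluate them in extremal states.

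The first runs from slot $2$ of $e$ to the left slot of $u$. Let $\nu$ be the number of gadgets strictly between them, and set $s=\nu+1$. Exactly one of slots $2$ and $3$ of $e$ is nonzero, so $N_1\ge s$. Also, $N_2=\nu+(1-\pi_e)+\chi_u$. With weight $1/\sigma$, the probe contributes a constant minus $\pi_e(1-\chi_u)$.

The second runs from slot $3$ of $e$ to the left slot of $v$. Let $\nu'$ be the number of nonzero slots in the gadgets strictly between them, which is the same in all extremal states. Set $s=\nu'+1$. Then $N_1=\nu'+(1-\pi'_e)+\chi_v$, while $N_2$ is at most $s$ and equals a constant plus $\chi_v$. With weight $1$, the probe contributes a constant plus $\sigma\chi_v-\pi'_e(1-\chi_v)$.

One-slot probes on the vertex gadgets adjust the linear terms, so that $\Phi$ equals a known constant minus
\[
\sum_v\chi_v+\sum_{e=uv}\big(\pi_e(1-\chi_u)+\pi'_e(1-\chi_v)\big).
\]
For fixed $Y=\{v:\chi_v=1\}$, the minimum subject to $\pi_e+\pi'_e\ge1$ is $|Y|$ plus the number of edges not covered by $Y$. Adding one endpoint of each uncovered edge shows that the overall minimum is the vertex cover number. There are no negative probes, so Lemma~\ref{lem:probe} produces an instance with $B=n$.
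\end{IEEEproof}

\subsection{Limited Attacks}\label{sec:cplim}

When some jobs remain unforged, the on/off operator's own problem is strongly NP-hard~\cite{source}. We do not obtain a PTAS for this case, but the attack of Theorem~\ref{thm:main} has a guarantee that is independent of the budget. Define
\[
D=\sum_js_jp_j^b,\qquad \eta=\min\big\{1,(D/C_{\min})^{1/b}\big\}.
\]
Here $D$ is what the jobs would cost if no two of them shared a slot. Thus $\eta$ is small when the load is made up of many small demands.

\begin{thm}\label{thm:cplim}
For constant-power demands with cost $E^b$ and any count budget, the attack $A$ of Theorem~\ref{thm:main} satisfies
\[
V_{01}(A)\ge\frac{1-\delta}{(1+\eta)^b}\,\OPT_{01}\ge\frac{1-\delta}{2^b}\,\OPT_{01}.
\]
\end{thm}
\begin{IEEEproof}
Consider any pinning attack $A'$ and an optimal rate-limited response $x'$, with load $E'$. Order the jobs so that $p_1\ge\cdots\ge p_n$, and put $p_{n+1}=0$ and $\xi'_{jt}=x'_{jt}/p_j$. The vector $\xi'$ satisfies the system
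\[
\lfloor\xi'_{jt}\rfloor\le\xi_{jt}\le\lceil\xi'_{jt}\rceil,\qquad
\sum_t\xi_{jt}=s_j,\qquad
\sum_{j\le i}\xi_{jt}\le\Big\lceil\sum_{j\le i}\xi'_{jt}\Big\rceil\quad(\forall i,t).
\]
The sums range over two laminar families of variables, so the system is totally unimodular. It has an integral solution $\xi$, which is an on/off schedule that respects the pins.

If $i_t$ is the first job that $\xi$ serves in slot $t$, the load of that slot is
\[
\sum_{i\ge i_t}(p_i-p_{i+1})\sum_{j\le i}\xi_{jt}\le E'_t+p_{i_t}.
\]
The sum of $p_{i_t}^b$ over nonempty slots is at most $D$. Minkowski's inequality gives $V_{01}(A')^{1/b}\le V(A')^{1/b}+D^{1/b}$. By Lemma~\ref{lem:pin},
\[
\OPT_{01}^{1/b}\le\OPT^{1/b}+D^{1/b}.
\]
Now $\OPT\le V(A)/(1-\delta)\le V_{01}(A)/(1-\delta)$. Also, $V_{01}(A)\ge C_{\min}$, and $V_{01}(A)\ge D$ by the superadditivity of $C$. Hence $D^{1/b}\le\eta\,V_{01}(A)^{1/b}$, and the theorem follows.
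\end{IEEEproof}

\section{Observations and Suggestions}\label{sec:obs}

\noindent{\bf Certified Impact:} Theorems~\ref{thm:main} and~\ref{thm:slack} place the worst-case cost in the computable interval $[W,\,W/(1-\delta)]$. For given demands and an operator who schedules optimally offline, the upper end holds against every attacker within the budget, whatever its computing power.

\vspace{0.5ex}
\noindent{\bf Evaluating Defenses:} Setting $\kappa_j=B+1$ models a protected channel. Theorem~\ref{thm:main} can therefore evaluate any proposed set of protected meters to any fixed accuracy. Varying $B$ in Theorem~\ref{thm:slack} does the same for the threshold of the slackness test.

\vspace{0.5ex}
\noindent{\bf Cost and Damage:} Like the objective of~\cite{source}, our guarantees concern total cost. They also apply to the increase in cost when that increase is substantial. If $\OPT\ge(1+c)C_{\min}$ for some $c>0$, then the attacks of Theorems~\ref{thm:main} and~\ref{thm:slack} satisfy
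\[
V(A)-C_{\min}\ge\big(1-\delta(1+1/c)\big)(\OPT-C_{\min}).
\]
We prove no relative guarantee for arbitrarily small increases.

\section{Conclusion}\label{sec:conc}

For power-law costs, with the number of slots counted in the input size, we have determined the approximability of three offline problems: the total-energy attack under a count budget, the total-energy attack under a slackness budget, and the constant-power full attack. Each has a PTAS, and none has an FPTAS unless P${}={}$NP. For limited attacks against an on/off operator we have obtained a constant factor, and the existence of a PTAS remains open. Arbitrary convex costs and the optimal choice of protected meters are also left open.

\end{document}
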